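\documentclass{llncs}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\res}{res}

\title{Model Checking Almost All Reversible Markov Chains from Sets of Initial Distributions, under the Weak Schanuel Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain with transition matrix $M$ turns a distribution $\mu$ into the sequence $\mu, M\mu, M^2\mu,\dots$, and one can ask whether this sequence has a given temporal property. If $\mu$ is only known to lie in some set, the question is undecidable in general. We give an algorithm for arbitrary semialgebraic initial sets, semialgebraic predicates and $\omega$-regular properties, in any dimension, provided that the non-stationary eigenvalues of $M$ are real and multiplicatively independent. Almost all reversible chains, in the sense of natural density, meet this condition. The algorithm's answers are always correct, and it terminates if the weak Schanuel conjecture holds. Under the same conjecture we decide multiple reachability for all rational matrices with multiplicatively independent eigenvalues, real or not. No conjecture is needed for reversible chains with three states, or for multiple reachability under diagonalisable maps of the plane. The proofs combine a recent effective cancellation bound of Baccetti with a geometric argument that separates the visits an orbit makes at distant times.
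\end{abstract}

\section{Introduction}

A Markov chain can be read as a deterministic system whose states are probability distributions. In a weather model, this reading lets us ask whether the chance of rain falls below one half before the chance of wind does. The answer depends on today's distribution, which is seldom known exactly. What one would like to verify is that the answer is the same for \emph{every} distribution consistent with the available information.

Formally, let $M\in\Q^{k\times k}$ be column-stochastic and let $\mathcal T$ be a finite collection of semialgebraic subsets of $\R^k$. The \emph{characteristic word} of a distribution $\mu$ is the infinite word over $2^{\mathcal T}$ whose $n$th letter is $\{T\in\mathcal T: M^n\mu\in T\}$. The problem of \emph{model checking from a set} takes $M$, $\mathcal T$, an $\omega$-regular language $\mathcal L$ and a semialgebraic set $I$ of distributions. It asks whether some $\mu\in I$ has its characteristic word in $\mathcal L$. Complementing $\mathcal L$ gives the universal version.

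Most is known when $I$ is a single point. Aghamov et al.~\cite{source} prove decidability when the chain has dynamical dimension at most three or the targets are low-dimensional. For diagonalisable matrices the problem reduces to the Skolem and Positivity problems for simple linear recurrences~\cite{power}. Algorithms for both were announced in December 2026; see Baccetti~\cite{baccetti}, who also records concurrent work.

Sets of initial distributions have been part of the subject from early on, and remain so~\cite{reachavoid}. Kwon and Agha~\cite{kwon} treat them under assumptions that make every predicate settle after a computable number of steps. Agrawal et al.~\cite{agrawal} solve an approximate version of the problem. Akshay et al.~\cite{unary} obtain an exact algorithm for distinct positive eigenvalues, a polytope $I$ and a threshold on one probability, by showing that the characteristic words form a regular language. Karimov et al.~\cite{multiple} study \emph{multiple reachability}: does some point of $I$ visit a target at least $m$ times? They prove it undecidable for linear dynamical systems, and this carries over to ergodic Markov chains with real eigenvalues (Sec.~\ref{sec:hard}). They decide it in the plane for rotations and for halfplane targets. Their undecidability proof needs a non-diagonalisable matrix, and they raise the diagonalisable case because it is the generic one.

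The difficulty is that an unknown initial point ties together several unknown times. A single orbit leads to inequalities in one exponent. A set of orbits leads to systems of inequalities in many exponents, which may have very different orders of magnitude.

\subsection*{Our contributions}

We replace restrictions on the dimension and on the predicates by a generic condition on the spectrum.

\begin{definition}
A rational square matrix is \emph{independent} if its eigenvalues $\lambda_1,\dots,\lambda_q$, listed with multiplicity, are nonzero and $\lambda_1^{a_1}\cdots\lambda_q^{a_q}\neq1$ for all nonzero $a\in\Z^q$. A Markov chain is \emph{independent} if its eigenvalues have this property once one copy of the eigenvalue $1$ is removed.
\end{definition}

The \emph{weak Schanuel conjecture} states that logarithms of algebraic numbers that are linearly independent over $\Q$ are algebraically independent~\cite{waldschmidt}. We use it only to prove termination.

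\begin{theorem}[Main decidability result]\label{thm:main}
There is an algorithm for model checking from a set for independent Markov chains with real eigenvalues. Every answer it gives is correct. If the weak Schanuel conjecture holds, it terminates on all such instances.
\end{theorem}

A non-negative matrix $W$ with no zero column defines the chain $M_{ij}=W_{ij}/\sum_l W_{lj}$. The chain is \emph{reversible} if $W$ can be taken symmetric. It is then diagonalisable with real eigenvalues. The next result shows that Theorem~\ref{thm:main} covers almost all such chains.

\begin{theorem}[Genericity]\label{thm:generic}
Fix $k\ge2$. Among symmetric $k\times k$ matrices $W$ with entries in $\{1,\dots,N\}$, the proportion that define an independent chain tends to $1$ as $N\to\infty$. The same holds without the requirement of symmetry.
\end{theorem}

When non-real eigenvalues are present we can still handle finitely many visits. The \emph{sequential reachability} problem takes a rational matrix $A$ and semialgebraic sets $T_0,\dots,T_m$. It asks whether there are $x\in T_0$ and integers $0<n_1<\dots<n_m$ with $A^{n_j}x\in T_j$ for all $j\ge1$. Multiple reachability reduces to it directly.

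\begin{theorem}[Second decidability result]\label{thm:seq}
There is an algorithm for sequential reachability for independent matrices, and for independent Markov chains when $T_0$ is a set of distributions. Every answer it gives is correct. If the weak Schanuel conjecture holds, it terminates on all such instances.
\end{theorem}

In dimension two we can drop both the conjecture and the independence condition. Part (b) below settles the diagonalisable case of the planar problem left open in~\cite{multiple}.

\begin{theorem}[Dimension two]\label{thm:plane}
The following are decidable:
\begin{itemize}
\item[(a)] model checking from a set for reversible chains with at most three states;
\item[(b)] multiple reachability, with semialgebraic source and target, for rational $2\times2$ matrices that are diagonalisable over $\C$.
\end{itemize}
\end{theorem}

In higher dimension, some knowledge about logarithms is unavoidable.

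\begin{theorem}[Hardness result]\label{thm:hard}
Suppose that model checking from a set is decidable for independent reversible chains with six states, with all sets given by linear inequalities. Then one can decide, for multiplicatively independent rationals $\alpha_1,\dots,\alpha_4>1$, whether $\log\alpha_1\log\alpha_4=\log\alpha_2\log\alpha_3$.
\end{theorem}

The four exponentials conjecture~\cite{waldschmidt} predicts that this equality never holds. We know of no unconditional way to decide it.

All our algorithms rely on the cancellation bound of the preprint~\cite{baccetti}, quoted as Theorem~\ref{thm:cancel}. That bound says when a sum of exponentials cannot be small. It does not say when a system of inequalities has a solution. Our contribution is to show that, for visits of one orbit, this bound and a few elementary constraints are the \emph{only} obstructions.

Several of our tools have precedents. Proof search justified by compactness is used in~\cite{baccetti}, and axioms for multiplicative groups inside real closed fields appear in~\cite{dries,gunaydin}. Diophantine lower bounds are combined with Kronecker's theorem in~\cite{presburger}. The limits of semialgebraic sets that we take come from real tropical geometry~\cite{alessandrini}, and our use of derivations is in the tradition of Ax~\cite{ax}.

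Sec.~\ref{sec:back} collects background. Sec.~\ref{sec:dec} proves Theorems~\ref{thm:main}--\ref{thm:plane}, Sec.~\ref{sec:hard} proves Theorem~\ref{thm:hard}, and Sec.~\ref{sec:disc} discusses what remains open.

\section{Mathematical background}\label{sec:back}

We write $\|\cdot\|$ for the maximum norm. Languages are given by deterministic Muller automata.

\subsection{Semialgebraic sets}\label{sec:sa}

Semialgebraic sets and varieties are always defined over the real algebraic numbers. If $T$ is semialgebraic and $K$ is a real closed field, $T(K)$ is the set defined over $K$ by the same formula. We use effective quantifier elimination, the semialgebraic Sard theorem, and the standard facts on dimensions of fibres~\cite{bcr}. An element of $K$ is \emph{infinite} if it exceeds every integer.

A derivation of a field of characteristic zero vanishes on algebraic numbers. If some elements are algebraically independent over a subfield, there is a derivation that vanishes on the subfield and takes any prescribed values on these elements.

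Let $c\in K^n$, and let $V$ be the smallest variety containing $c$. It is geometrically irreducible, because its function field is ordered and so does not contain~$\ii$. The point $c$ lies in no semialgebraic set of dimension less than $\dim V$. Hence every semialgebraic set containing $c$ has a semialgebraic subset that contains $c$ and is open in the smooth real part of $V$. Differentiating the equations of $V$ shows that $Dc$ is tangent to $V$ at $c$ for every derivation $D$ of $K$.

\subsection{Convex subrings}\label{sec:val}

Let $\OO$ be a convex subring of a real closed field $K$. It is a valuation ring, with maximal ideal $\mathfrak m$ and group of units $\OO^\times$. There is a real closed subfield $K_0\subseteq\OO$ with $\OO=K_0\oplus\mathfrak m$; see, e.g.,~\cite{lewenberg}. The projection $\res\colon\OO\to K_0$ is a ring homomorphism that preserves non-strict inequalities. Elements of $\mathfrak m$ are smaller than every positive element of $K_0$. The field $K_0$ may itself have infinite elements. We extend $\res$ to $\OO[\ii]$, and call $z\in K(\ii)$ a \emph{unit} if $|z|\in\OO^\times$.

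\subsection{Number theory}

By Kronecker's theorem, if the entries of $w\in\R^r$ are linearly independent over $\Q$, then $\{sw: s\ge s_0\}$ is dense modulo $\Z^r$ for every $s_0$.

Let $h$ be the absolute logarithmic Weil height. For a number field $F\subseteq\C$ and $x\in F^\times$, put
\[
\delta_F=\frac{\log|\operatorname{disc}F|}{[F:\Q]},\qquad
R_F(x)=\frac1{[F:\Q]}\sum_{\operatorname{ord}_{\mathfrak p}x\ne0}\log \mathrm N\mathfrak p .
\]
Then $R_F(x)\le2h(x)$, $R_F(xy)\le R_F(x)+R_F(y)$, and $R_F(x^n)\le R_F(x)$ for $n\in\Z$. The following is the archimedean case of \cite[Theorem~2.1]{baccetti}, in contrapositive form. It is derived there from an arithmetic Jacobian theorem due to OpenAI, and comes with a Lean formalisation.

\begin{theorem}[Cancellation bound \cite{baccetti}]\label{thm:cancel}
There is a computable function $C\colon\mathbb N\to\mathbb N$ with the following property. Let $x_1,\dots,x_s\in F^\times$, where $1\le s\le k$ and $[F:\Q]\le k$. Suppose that $h(x_i)\le kH$ for all $i$, that $h(x_i/x_j)\ge H$ for $i\ne j$, and that
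\[
H>C(k)\Bigl(1+\delta_F+\sum_iR_F(x_i)\Bigr).
\]
Then $|x_1+\dots+x_s|>\exp(-H)\min_i|x_i|$.
\end{theorem}

\section{Proofs of the decidability results}\label{sec:dec}

We work in polar eigencoordinates. Fix $d\ge1$ and $q\ge d$. For a real closed field $K$ let
\[
G(K)=K_{>0}^{\,d}\times\{z\in K(\ii):|z|=1\}^{q-d},
\]
a group under coordinatewise multiplication, and write $G=G(\R)$. For $a\in\Z^q$ put $z^a=\prod_iz_i^{a_i}$. We regard $\Z^d$ and $\R^d$ as the first $d$ coordinates of $\Z^q$ and $\R^q$, so that $\exp(u)\in G$ for $u\in\R^d$. Polynomial functions on powers of $G$ are Laurent polynomials in these coordinates. A set is \emph{Zariski dense} if no nonzero Laurent polynomial vanishes on it.

Let $\lambda\in G$ have algebraic, multiplicatively independent coordinates. Inverting the first coordinate if necessary, we assume $\lambda_1>1$. Put $\ell=(\log\lambda_1,\dots,\log\lambda_d)$, write $\lambda_{d+i}=\exp(2\pi\ii\theta_i)$, and let $\Q(\theta)$ be the field generated by the $\theta_i$. The hypothesis we need is:
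\begin{equation}\tag{S}
\ell_2/\ell_1,\dots,\ell_d/\ell_1\text{ are algebraically independent over }\Q(\theta).
\end{equation}
The numbers $\ell_i$, $2\pi\ii\theta_i$ and $2\pi\ii$ are linearly independent over $\Q$, so the weak Schanuel conjecture implies (S). Moreover, (S) is vacuous if $d=1$, and follows from the Gelfond--Schneider theorem if $d=q=2$.

For a finite ordered set $J$ and a family $T=(T_j)_{j\in J}$ of semialgebraic subsets of $G$, define the semialgebraic set
\[
\Psi_T=\{g\in G^J:\text{there is }x\in G\text{ with }g_jx\in T_j\text{ for all }j\}.
\]
For $n\in\Z^J$ write $\lambda^n=(\lambda^{n_j})_{j\in J}$. ``Increasing'' always means strictly increasing.

\begin{theorem}[Auxiliary decidability result]\label{thm:aux}
There is an algorithm that takes $\lambda$ and $T$ as above and, if it terminates, correctly reports whether $\lambda^n\in\Psi_T$ for some increasing $n\in\Z^J$. It terminates whenever $\lambda$ satisfies \textup{(S)}.
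\end{theorem}

The proof uses three lemmata.
\begin{enumerate}
\item Lemma~\ref{lem:evertse} supplies semialgebraic constraints that all tuples $\lambda^n$ obey. The algorithm searches for a solution and, in parallel, for a refutation from these constraints.
\item Lemma~\ref{lem:lines} shows that a line in direction $\ell$ which meets several rational subspaces at distinct points can be moved freely. This is the only use of (S).
\item Lemma~\ref{lem:limit} describes a semialgebraic set far out in a given direction.
\end{enumerate}
In Sec.~\ref{sec:induction} we combine them to show that one of the two searches succeeds.

\subsection{The algorithm}

The first lemma is an effective form of a special case of Evertse's inequality for sums of $S$-units~\cite{evertse}.

\begin{lemma}\label{lem:evertse}
Given $\lambda$, nonzero integers $p_1,\dots,p_s$ and a rational $\varepsilon>0$, one can compute $N'$ with the following property. If $f_1,\dots,f_s\in\Z^q$ have pairwise distances greater than $N'$, and $\Delta=\max_{i,j}\|f_i-f_j\|$, then
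\[
\Bigl|\sum_ip_i\lambda^{f_i}\Bigr|\ge\exp(-\varepsilon\Delta)\min_i|p_i\lambda^{f_i}|.
\]
\end{lemma}
\begin{proof}
We use induction on $s$. The case $s=1$ is trivial. Let $s\ge2$ and assume, after dividing by $\lambda^{f_1}$, that $f_1=0$. Let $F=\Q(\lambda_1,\dots,\lambda_q)$. The constants $c_1,c_2,c_3$ below are computable from $\lambda$ and the $p_i$.

The height $h(\lambda^f)$ is an explicit sum of absolute values of linear forms in $f$. It extends to a norm on $\R^q$, by multiplicative independence and the discreteness of the logarithmic embedding of $S$-units. Thus $\|f\|/c_1\le h(\lambda^f)\le c_1\|f\|$.

We shall choose positive rationals $\eta_1=1/2,\eta_2,\dots,\eta_{s^2+1}$ in turn, with $\eta_{t+1}\le\eta_t/2$. For some $t\le s^2$, the interval $(\eta_{t+1}\Delta,\eta_t\Delta]$ contains none of the pairwise distances. Being at distance at most $\eta_{t+1}\Delta$ is then an equivalence relation on the $f_i$ with at least two classes. Let $x_1,\dots,x_{s'}$ be the subsums over the classes. By induction, if $N'$ is large enough then
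\[
|x_j|\ge\exp(-\varepsilon\Delta/2)\min_i|p_i\lambda^{f_i}|>0\qquad\text{for all }j.
\]

Write $x_j=Q_j\lambda^{f}$ with $f$ in the $j$th class. Then $h(Q_j)\le c_2(1+\eta_{t+1}\Delta)$, whence
\begin{gather*}
h(x_j)\le c_3\Delta,\qquad R_F(x_j)\le c_3(1+\eta_{t+1}\Delta),\\
h(x_j/x_{j'})\ge\eta_t\Delta/c_1-2c_2(1+\eta_{t+1}\Delta)\quad(j\ne j').
\end{gather*}
Put $H=\min\{\eta_t/(2c_1),\varepsilon/2\}\,\Delta$, and take an integer $k\ge\max\{s,[F:\Q],c_3\Delta/H\}$. This choice depends on $\eta_t$, but not on $\eta_{t+1}$ or $\Delta$. We can therefore compute $\eta_{t+1}$ so small, and finally $N'$ so large, that all hypotheses of Theorem~\ref{thm:cancel} hold when $\Delta>N'$. That theorem gives $|\sum_jx_j|\ge\exp(-\varepsilon\Delta/2)\min_j|x_j|$, as required.
\qed
\end{proof}

Let $g\in G(K)^J$, and let $\kappa_j$ be the first coordinate of $g_j$. It serves as a clock. Call $a=(a_j)\in(\Z^q)^J$ \emph{balanced} if $\sum_ja_j=0$, and for such $a$ put
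\[
g^a=\prod_jg_j^{a_j},\qquad
|a|_g=\max_{1\le i\le q}\ \max_{\pm}\ \prod_j\kappa_j^{\pm a_{j,i}}.
\]
If $g=\lambda^n$ and $f=\sum_jn_ja_j$, then $g^a=\lambda^f$ and $|a|_g=\lambda_1^{\|f\|}$. Hence $g=\lambda^n$ satisfies the following \emph{constraints} whenever $n$ is increasing. In each, $N$ ranges over the positive integers.
\begin{itemize}
\item[(C1)] For $i<j$: either $g_j/g_i\in\{\lambda,\dots,\lambda^N\}$ or $\kappa_j/\kappa_i\ge\lambda_1^N$.
\item[(C2)] For $i<j$ and $a\in\Z^d$ with $\lambda^a>1$: $(g_j/g_i)^a\ge1$.
\item[(C3)] For balanced $a$: either $g^a\in\{\lambda^f:f\in\Z^q,\ \|f\|\le N\}$ or $|a|_g\ge\lambda_1^N$.
\item[(C4)] For $s\ge2$, nonzero integers $p_1,\dots,p_s$ and balanced $a^1,\dots,a^s$: either $\min_{i\ne j}|a^i-a^j|_g\le\lambda_1^{N'}$, or
\[
\Bigl|\sum_ip_ig^{a^i}\Bigr|^N\cdot\max_{i,j}|a^i-a^j|_g\ \ge\ \min_i|p_ig^{a^i}|^N .
\]
Here $N'$ comes from Lemma~\ref{lem:evertse}, applied with $\varepsilon=\varepsilon_0/N$ for a fixed rational $0<\varepsilon_0\le\ell_1$.
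\end{itemize}
The constraints form a computable list of semialgebraic conditions. They involve only the ratios $g_j/g_i$, and they pass from a tuple to its subtuples. They are also positive Boolean combinations of non-strict inequalities. So if all coordinates of all ratios are units for some convex subring, the constraints are preserved by $\res$.

\begin{proposition}\label{prop:main}
Assume \textup{(S)}. Let $K$ be real closed, and let $g\in\Psi_T(K)$ satisfy all constraints, with $\kappa_j/\kappa_i$ infinite for all $i<j$. Then the points $\lambda^n\in\Psi_T$ with $n\in\Z^J$ increasing are Zariski dense in $G^J$.
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:aux}, given Proposition~\ref{prop:main}]
Run two searches in parallel, using quantifier elimination. The first looks for an increasing $n$ with $\lambda^n\in\Psi_T$, and answers yes. The second looks for finitely many constraints that no point of $\Psi_T$ satisfies simultaneously, and answers no. Either answer is correct.

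Suppose (S) holds and the second search never ends. By the compactness theorem there are a real closed field $K$ and $g\in\Psi_T(K)$ satisfying all constraints. By (C1), for consecutive $i<j$ either $\kappa_j/\kappa_i$ is infinite or $g_j/g_i=\lambda^e$ for some integer $e\ge1$. In the latter case, replace $T_i$ by $T_i\cap\lambda^{-e}T_j$ and delete $j$. After finitely many such steps Proposition~\ref{prop:main} applies. By Zariski density, the reduced system has a solution whose gaps $n_j-n_i$ avoid any prescribed finite set. We can thus make the gaps large enough to reinsert the deleted indices in order. So the first search ends.
\qed
\end{proof}

\subsection{Two geometric lemmata}

In logarithmic coordinates, the moduli of an orbit move along a line in direction~$\ell$.

\begin{lemma}\label{lem:lines}
Assume \textup{(S)}. Let $U_1,\dots,U_r\subseteq\R^d$ be linear subspaces defined over $\Q$, and let
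\[
\mathcal W=\{(\xi,w)\in\R^d\times\R^r:\ \xi+w_i\ell\in U_i\text{ for all }i\}.
\]
Suppose $\mathcal W$ contains a point at which $w_1,\dots,w_r$ are distinct. Then:
\begin{enumerate}
\item For all $\eta_1,\dots,\eta_r\in\R^d$ there are $\zeta\in\R^d$ and $\tau\in\R^r$ with $\zeta+\tau_i\ell\in\eta_i+U_i$ for all $i$.
\item The points at which $w_1,\dots,w_r$ are linearly independent over $\Q(\theta)$ are dense in $\mathcal W$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescaling $\ell$ and $\xi$ by a common factor affects neither claim. By (S), we may therefore assume that $\ell_1,\dots,\ell_d$ are algebraically independent over $\Q(\theta)$. For each $v\in\R^d$ there is then a derivation $\partial_v$ of $\R$ that vanishes on $\Q(\theta)$ and has $\partial_v\ell=v$. Since $U_i$ is defined by rational equations, it is stable under $\partial_v$. So for $(\xi,w)\in\mathcal W$,
\begin{equation}\label{eq:diff}
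\partial_v\xi+(\partial_vw_i)\ell+w_iv\in U_i .
\end{equation}

(1) By linear duality, we must show the following: if $a_i\in U_i^\perp$ satisfy $a_i\cdot\ell=0$ for all $i$ and $\sum_ia_i=0$, then all $a_i$ vanish. Take $(\xi,w)\in\mathcal W$ with distinct $w_i$. Let $X$ be the matrix with rows $\partial_v\xi$, where $v$ runs through the standard basis. Pairing \eqref{eq:diff} with $a_i$ gives $Xa_i=-w_ia_i$. The $a_i$ thus lie in distinct eigenspaces of $X$ and sum to zero, so they vanish.

(2) The field $\Q(\theta)$ is countable. It therefore suffices to show that if $k\in\Q(\theta)^r$ and $\sum_ik_iw_i=0$ throughout $\mathcal W$, then $k=0$. We claim that $\sum_ik_iw_i^e=0$ throughout $\mathcal W$ for all $e\ge1$. Suppose this holds for $e$, and let $(\xi,w)\in\mathcal W$. Put $\partial=\partial_\xi$ and $w_i'=\partial w_i-w_i^2$. Since $\xi\equiv-w_i\ell$ modulo $U_i$, equation~\eqref{eq:diff} says that $(\partial\xi,w')\in\mathcal W$. Hence $\sum_ik_i(w_i+tw_i')^e=0$ for all real $t$, and the coefficient of $t$ gives
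\[
\sum_ik_iw_i^{e-1}(\partial w_i-w_i^2)=0 .
\]
Applying $\partial$ to $\sum_ik_iw_i^e=0$ gives $\sum_ik_iw_i^{e-1}\partial w_i=0$. Subtracting proves the claim for $e+1$. Also $\sum_ik_i=0$, because $(-\ell,(1,\dots,1))\in\mathcal W$. At a point with distinct $w_i$, the Vandermonde determinant now gives $k=0$.
\qed
\end{proof}

Next let $K$, $\OO$ and $K_0$ be as in Sec.~\ref{sec:val}. The positive elements of $K_0$ form a divisible group, so $\res$ extends from the positive units to a homomorphism from $K_{>0}$ to that group. Using $\res$ itself on the circle coordinates, we obtain a homomorphism $\rho\colon G(K)\to G(K_0)$. For $y\in G(K)$ put
\[
A(y)=\{a\in\Z^q:y^a\text{ is a unit}\},\qquad U(y)=\{u\in\R^d:a\cdot u=0\text{ for all }a\in A(y)\}.
\]

\begin{lemma}\label{lem:limit}
Let $T\subseteq G$ be semialgebraic and $y\in T(K)$. There are a semialgebraic set $Z\subseteq G$ and a finite set $B\subseteq\Z^d$ such that:
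\begin{enumerate}
\item $Z$ is open in the smooth real part of a geometrically irreducible variety, and is invariant under multiplication by $\exp(U(y))$.
\item $\rho(y)\in Z(K_0)$, and $D\rho(y)$ is tangent to $Z$ at $\rho(y)$ for every derivation $D$ of $K_0$.
\item $y^b\notin\OO$ for all $b\in B$.
\item If $z\in Z$, and $u\in U(y)$ satisfies $b\cdot u>0$ for all $b\in B$, then $T$ contains points $z\exp(su)(1+o(1))$ as $s\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
The lattice $A(y)$ is saturated and contains $\{0\}\times\Z^{q-d}$. After a unimodular monomial change of the first $d$ coordinates, we can write $y=(y',y'')$. Here the coordinates of $y'$ are units, those of $y''$ are positive, and no nontrivial monomial in $y''$ is a unit. Consider the formula
\[
\Phi(z',\varepsilon,z''):\qquad\exists z^*\ \bigl(\|z^*-z'\|<\varepsilon\ \wedge\ (z^*,z'')\in T\bigr).
\]
It is equivalent to a Boolean combination of sign conditions on real polynomials $\sum_eQ_e(z',\varepsilon)(z'')^e$. Order the exponents $e$ that occur by the size of $(y'')^e$, and let $B$ consist of the differences $e-\tilde e$ with $e$ above $\tilde e$. This gives (3).

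Obtain $\Phi_\infty(z',\varepsilon)$ by replacing the sign of each polynomial by that of its highest nonzero coefficient $Q_e(z',\varepsilon)$, or by $0$ if there is none. Let $Y$ be the semialgebraic set of those $z'$ for which $\Phi_\infty(z',\varepsilon)$ holds for all $\varepsilon>0$. For $z'\in Y$, $\varepsilon>0$ and $u=(0,u'')$ as in (4), the formula $\Phi(z',\varepsilon,z''\exp(su''))$ holds for all large $s$. So (4) holds for every $z=(z',z'')$ with $z'\in Y$.

For each positive $\varepsilon\in K_0$, the formula $\Phi(\res y',\varepsilon,y'')$ holds in $K$, with witness $y'$. The coefficients $Q_e(\res y',\varepsilon)$ lie in $K_0$, so they are zero or units. The highest nonzero one therefore determines the sign of each polynomial. Hence $\res y'\in Y(K_0)$.

By Sec.~\ref{sec:sa}, we can shrink $Y$ to an open subset of the smooth part of the smallest variety containing $\res y'$, while keeping $\res y'\in Y(K_0)$. Then $Z=\{(z',z'')\in G:z'\in Y\}$ has all the required properties.
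\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}\label{sec:induction}

Let $J=\{1,\dots,m\}$. We use induction on $m$, for all $K$ and $T$ at once. If $m=1$, then $T_1\ne\emptyset$, so $\Psi_T=G$. The powers of $\lambda$ are Zariski dense in $G$ by multiplicative independence.

Let $m\ge2$, and choose $x\in G(K)$ with $y_j=g_jx\in T_j(K)$ for all $j$. We shall group the indices into clusters at the largest time scale, solve a limiting problem for each cluster, and fit the solutions together.

\subsubsection{Step 1: clusters.}
The element $E=\kappa_m/\kappa_1$ is infinite, so
\[
\OO=\{z\in K:|z|^N<E\text{ for all integers }N\ge1\}
\]
is a convex subring. Fix $K_0$ and $\rho$ for it. Let $\Gamma$ be the group of $z>0$ with $E^{-N}<z<E^N$ for some $N$. On $\Gamma$ define $\deg z=\sup\{t\in\Q:E^t\le z\}$. This is an order-preserving homomorphism to $\R$, and its kernel is the group of positive units.

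Put $w_j=\deg(\kappa_j/\kappa_1)/\ell_1$. Let $a\in\Z^d$, and let $t<(a\cdot\ell)/\ell_1<t'$ be rational. By (C2), $(\kappa_j/\kappa_1)^t\le(g_j/g_1)^a\le(\kappa_j/\kappa_1)^{t'}$. Hence
\begin{equation}\label{eq:deg}
\deg\bigl((g_j/g_1)^a\bigr)=w_j\,(a\cdot\ell).
\end{equation}
We have $0=w_1\le\dots\le w_m=1/\ell_1$. A \emph{cluster} is a maximal set $C$ of indices with a common value $w_C$. There are $r\ge2$ clusters, each an interval of $J$. We write $C(j)$ for the cluster of $j$. By \eqref{eq:deg}, all coordinates of $g_j/g_i$ are units when $i,j$ lie in the same cluster. Thus $A_j=A(y_j)$ and $U(y_j)$ depend only on $C=C(j)$. We write $U_C$ for the latter.

\subsubsection{Step 2: limiting sets and a direction.}
Apply Lemma~\ref{lem:limit} to $y_j\in T_j(K)$ to get $Z_j$ and $B_j$, and put $c_j=\rho(y_j)$.

We extend $\deg$ to a homomorphism $K_{>0}\to\R$ that is positive on the finitely many elements $y_j^b$ with $b\in B_j$. Those in $\Gamma$ already have positive degree. The others are positive in the ordered $\Q$-vector space $K_{>0}/\Gamma$. By Gordan's lemma, some $\Q$-linear functional on that space is positive on all of them. It suffices to add a large multiple of this functional to an arbitrary extension of $\deg$.

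Let $\xi\in\R^d$ list the degrees of the first $d$ coordinates of $y_1$. By \eqref{eq:deg}, the corresponding vector for $y_j$ is $\xi+w_j\ell$. Consequently
\begin{equation}\label{eq:dir}
\xi+w_C\ell\in U_C,\qquad b\cdot(\xi+w_C\ell)>0\quad(j\in C,\ b\in B_j).
\end{equation}
So Lemma~\ref{lem:lines} applies to the spaces $U_C$. Using part (2), we perturb $\xi$ and the $w_C$ so that the $w_C$ become linearly independent over $\Q(\theta)$, while keeping \eqref{eq:dir} and the order of the $w_C$. From now on $\xi$ and $w_C$ denote the perturbed values, and $w_j=w_{C(j)}$.

\subsubsection{Step 3: transversality.}
The \emph{normal space} of $Z_j$ at $z$ consists of the $\alpha\in\C^q$ for which $\sum_i\alpha_i\,\mathrm dz_i/z_i$ vanishes on the tangent space of $Z_j$ at $z$. Call a point of $Z=\prod_jZ_j$ \emph{transversal} if the sum of its $m$ normal spaces is direct. Equivalently, the map
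\begin{equation}\label{eq:sub}
Z\times G\to G^J,\qquad(z,\tilde x)\mapsto(z_j/\tilde x)_j
\end{equation}
is a submersion there. The image of this map is $\Psi_Z$. The same definitions make sense over $K_0$, and we claim that $c=(c_j)\in Z(K_0)$ is transversal.

Let $\Lambda$ be the group of balanced $a$ for which $g^a$ is a unit. For $a\in\Lambda$ we have $g^a=\prod_jy_j^{a_j}$, so $\res g^a=c^a$. Let $\Lambda_0$ be the group of balanced $a$ for which $|a|_g$ is not infinite. By (C3), $g^a$ is an algebraic number for $a\in\Lambda_0$, so $\Lambda_0\subseteq\Lambda$. The quotient $\Lambda/\Lambda_0$ is torsion-free, hence free.

Take $a^1,\dots,a^s\in\Lambda$ distinct modulo $\Lambda_0$, and nonzero integers $p_1,\dots,p_s$. The first alternative in (C4) fails for every $N$. The maximum in the second alternative is at most a power of $E$ that does not depend on $N$. Hence $\sum_ip_ig^{a^i}$ is a unit, and $\sum_ip_ic^{a^i}\ne0$. It follows that the elements $c^a$, for $a$ running through representatives of a basis of $\Lambda/\Lambda_0$, are algebraically independent over $\Q$. So for every homomorphism $\psi\colon\Lambda\to\Q$ that vanishes on $\Lambda_0$, there is a derivation $D$ of $K_0(\ii)$ with
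\begin{equation}\label{eq:der}
D(c^a)/c^a=\psi(a)\qquad(a\in\Lambda).
\end{equation}

Consider the vectors $k\in\Z^J$ with $\sum_jk_j=0$ such that neither $\prod_j\kappa_j^{k_j}$ nor its inverse is infinite. They form a saturated lattice. By hypothesis, it contains no difference of two distinct standard basis vectors. Hence some $\omega\in\Q^J$ with \emph{distinct} entries is orthogonal to it. For $1\le i\le q$, the homomorphism $\psi_i(a)=\sum_j\omega_ja_{j,i}$ vanishes on $\Lambda_0$. Let $D_i$ be a corresponding derivation.

Fix $i$, and for each $j$ consider the additive map on $A_j$ given by
\[
a\mapsto D_i(c_j^a)/c_j^a-\omega_ja_i .
\]
If vectors $a_j\in A_j$ sum to zero, then $(a_j)_j\in\Lambda$, and by \eqref{eq:der} the values of these maps sum to zero. The $m$ maps are therefore restrictions of a single linear form $a\mapsto\chi_i\cdot a$, with $\chi_i\in K_0(\ii)^q$. Let $X$ be the matrix with rows $\chi_1,\dots,\chi_q$.

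Let $\alpha$ be in the normal space of $Z_j$ at $c_j$. By Lemma~\ref{lem:limit}(1), $\alpha$ lies in the span of $A_j$. By Lemma~\ref{lem:limit}(2), applied to the real and imaginary parts of $D_i$ on $K_0$, we have $\sum_l\alpha_l\,D_ic_{j,l}/c_{j,l}=0$. Thus $\chi_i\cdot\alpha=-\omega_j\alpha_i$ for every $i$, that is,
\[
X\alpha=-\omega_j\alpha .
\]
The $m$ normal spaces lie in distinct eigenspaces of $X$. This proves the claim.

Failure of transversality is a Zariski closed condition on the product of the smooth parts of the varieties in Lemma~\ref{lem:limit}(1). That product is irreducible, and the condition fails at $c$. So the set $Z_{\mathrm{bad}}$ of non-transversal points of $Z$ has dimension less than $\dim Z$.

\subsubsection{Step 4: solving the clusters.}
Let $P_0$ be a nonzero Laurent polynomial on $G^J$. We must find an increasing $n$ with $\lambda^n\in\Psi_T$ and $P_0(\lambda^n)\ne0$. Let $\mathcal P$ be a finite set of nonzero real-valued Laurent polynomials that contains $|P_0|^2$ and whose signs determine membership in $\Psi_T$. For $P=\sum_ap_ag^a\in\mathcal P$, let $P^*$ be the sum of those nonzero terms that maximise $\sum_jw_j(a_j\cdot\ell)$. It is nonzero and real-valued.

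For each cluster $C$, the tuple $(\rho(g_j))_{j\in C}$ over $K_0$ has ratios $\res(g_j/g_i)$. So it satisfies all constraints, and its clock ratios are still infinite. Also $\rho(g_j)\rho(x)=c_j\in Z_j(K_0)$. As $|C|<m$, the induction hypothesis applies to $(Z_j)_{j\in C}$. Define
\[
\pi\colon Z\times G^r\to G^J,\qquad\bigl(z,(x_C)_C\bigr)\mapsto(z_j/x_{C(j)})_j .
\]
Taking the product over all clusters, we find that the points $\lambda^{n^0}$ in the image of $\pi$, with $n^0\in\Z^J$ increasing on each cluster, are Zariski dense in $G^J$.

Put $\delta=\dim Z+qr-qm$. Since $Z$ has a transversal point, $\delta\ge0$. Outside a semialgebraic subset of $G^J$ of dimension less than $qm$, every non-empty fibre of $\pi$ is a manifold of dimension $\delta$, by Sard's theorem. Outside another such subset, every fibre meets $Z_{\mathrm{bad}}\times G^r$ in a set that is empty or has dimension less than $\delta$.

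By Zariski density, we can choose $n^0$ so that $\lambda^{n^0}$ avoids both subsets and $P^*(\lambda^{n^0})\ne0$ for all $P\in\mathcal P$. There are then $x_C\in G$ such that $(\lambda^{n^0_j}x_{C(j)})_j$ is a transversal point of $Z$.

\subsubsection{Step 5: aligning the clusters.}
Let $G_\lambda\subseteq G$ be the connected subgroup of points whose first $d$ coordinates are $\exp(\tau\ell)$ for some $\tau\in\R$. Apply Lemma~\ref{lem:lines}(1) to the logarithms of the first $d$ coordinates of the $x_C$. We get $\tilde x\in G$ and $f_C\in G_\lambda$ with $f_C\tilde x\in x_C\exp(U_C)$.

For $j\in C$, multiplication by $\exp(U_C)$ preserves $Z_j$ and its normal spaces. So $(\lambda^{n^0_j}f_{C(j)}\tilde x)_j$ is again a transversal point of $Z$. Since \eqref{eq:sub} is a submersion there, $\Psi_Z$ contains a neighbourhood of
\[
\gamma(f)=\bigl(\lambda^{n^0_j}f_{C(j)}\bigr)_j .
\]
Each function $f\mapsto P^*(\gamma(f))$ is real analytic on the connected manifold $G_\lambda^r$, and is nonzero at $f=1$. After a small change of $f$, we therefore have $\gamma=\gamma(f)\in\Psi_Z$ and $P^*(\gamma)\ne0$ for all $P\in\mathcal P$.

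\subsubsection{Step 6: integer times.}
By the definition of $P^*$, at any tuple of the form
\begin{equation}\label{eq:ray}
\bigl(\gamma_j\exp(sw_j\ell)(1+o(1))\bigr)_j,\qquad s\to\infty,
\end{equation}
each $P\in\mathcal P$ eventually has the same nonzero sign as $P^*(\gamma)$.

Since $\gamma\in\Psi_Z$, there is $\hat x\in G$ with $\gamma_j\hat x\in Z_j$ for all $j$. By \eqref{eq:dir} and Lemma~\ref{lem:limit}(4), $T_j$ contains points $\gamma_j\hat x\exp(s\xi+sw_j\ell)(1+o(1))$. Dividing by $\hat x\exp(s\xi)$ gives tuples of the form \eqref{eq:ray} that lie in $\Psi_T$. Membership in $\Psi_T$ depends only on the signs of $\mathcal P$. Hence \emph{every} sequence of the form \eqref{eq:ray} eventually lies in $\Psi_T$ and avoids the zeros of $P_0$.

It remains to find such a sequence with integer times. Write $f_C$ as $\exp(\tau_C\ell)$ followed by circle coordinates $\exp(2\pi\ii\varphi_{C,i})$. The numbers $1,\theta_1,\dots,\theta_{q-d}$ are linearly independent over $\Q$. By Step~2, so is the family of all $w_C$ and all $w_C\theta_i$. Kronecker's theorem gives a sequence $s\to\infty$ along which
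\[
\tau_C+sw_C\to0,\qquad(\tau_C+sw_C)\theta_i\to\varphi_{C,i}\pmod1 .
\]
Let $n_C$ be the integer nearest to $\tau_C+sw_C$, and put $n_j=n_j^0+n_{C(j)}$. Then $\lambda^n$ has the form \eqref{eq:ray}. For large $s$ the vector $n$ is increasing, because $n^0$ increases within each cluster and the $w_C$ increase from one cluster to the next. This completes the proof of Proposition~\ref{prop:main}, and with it that of Theorem~\ref{thm:aux}.
\qed

\subsection{From temporal properties to finitely many visits}

We use the following observation on \emph{residue classes}. In a sequential reachability question, suppose the residues $e_j$ of the times modulo $p$ are prescribed. Write $n_j=pn'_j+e_j$, distinguish cases according to which consecutive $n'_j$ coincide, and intersect the corresponding preimages of the $T_j$ under $A^{e_j}$. This gives finitely many sequential reachability questions for $A^p$.

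\begin{lemma}\label{lem:words}
Let $M$ be stochastic and diagonalisable with real eigenvalues. An instance of model checking from a set for $M$ is effectively equivalent to a finite disjunction of sequential reachability questions for maps $x\mapsto\lambda x$ on $\R_{>0}^d$. In each, $\lambda$ is a common even power of a sublist of the nonzero eigenvalues that remain when one copy of $1$ is removed. If $d=0$, the question is trivial.
\end{lemma}
\begin{proof}
Write a distribution as a fixed rational stationary distribution plus $\sum_ix_iv_i$, where the $v_i$ form a real algebraic eigenbasis of the hyperplane of vectors with sum zero. Split $I$ according to the first letter and apply $M$ once, updating the automaton. This removes the coordinates with eigenvalue $0$. Next replace $M$ by $M^2$ and let the automaton read two letters at a time, as in \cite[Lemma~5]{source}. Finally split $I$ according to the signs of the $x_i$, discard the zero coordinates, and change signs. The dynamics is now $x\mapsto\lambda x$ on $\R_{>0}^d$, with $\lambda\in\R^d_{>0}$.

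We use a discrete version of Thom's lemma. Every polynomial $P$ is a sum of components $P_\nu$, for distinct $\nu>0$, with $P_\nu(\lambda x)=\nu P_\nu(x)$. For $P\ne0$ choose $\nu$ with $P_\nu\ne0$, and put $P'(x)=P(\lambda x)-\nu P(x)$. This polynomial has fewer components. Closing the polynomials that define $\mathcal T$ under $P\mapsto P'$ therefore gives a finite family. Let $S_\sigma$ be the set on which this family has sign vector $\sigma$.

For every $x$, the set $\{n:\lambda^nx\in S_\sigma\}$ is an interval. Indeed, suppose it contains $n<n'$, and argue by induction on the number of components. If $P'$ has constant sign along the orbit from time $n$ to time $n'$, then $\nu^{-t}P(\lambda^tx)$ is monotone for integers $t\in[n,n']$. Its signs at the two ends agree, so its sign is constant.

Thus the sequence of sign vectors has the form $\sigma_0^{l_0}\cdots\sigma_{m-1}^{l_{m-1}}\sigma_m^\omega$ with distinct $\sigma_j$. There are finitely many choices of $\sigma_0,\dots,\sigma_m$. The set $S^\infty_\sigma$ of points with eventual sign vector $\sigma$ is semialgebraic, because the eventual sign of $P$ is that of the nonzero $P_\nu(x)$ with the largest $\nu$, or $0$ if there is none. By the interval property, $x\in I$ has the above sequence, with changes at times $0<n_1<\dots<n_m$, exactly when
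\[
x\in I\cap S_{\sigma_0}\cap S^\infty_{\sigma_m}\qquad\text{and}\qquad\lambda^{n_j}x\in S_{\sigma_j}\cap\lambda S_{\sigma_{j-1}}\quad(1\le j\le m).
\]

Choose $p\ge1$ such that reading any letter $p$ times acts on the automaton's states in the same way as reading it $2p$ times. Acceptance then depends only on the $\sigma_j$, the numbers $\min\{l_j,p\}$, and the residues of the $n_j$ modulo $p$. With $n_0=0$, the value of $\min\{l_j,p\}$ is fixed by a semialgebraic condition on $\lambda^{n_j}x$, which we add to the $j$th set. Take the disjunction over all accepting choices, and apply the observation on residue classes.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
An independent chain has distinct eigenvalues, so Lemma~\ref{lem:words} applies. Each resulting $\lambda$ has multiplicatively independent coordinates. Now use Theorem~\ref{thm:aux} with $q=d$. Requiring the first time to be $0$ makes no difference, since a common shift of the times can be absorbed into $x$.
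\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:seq}]
For a Markov chain, first subtract the stationary distribution. Pass to the square of the matrix by the observation on residue classes. Use one real coordinate for each real eigenvalue and one complex coordinate for each conjugate pair. Split into cases according to which coordinates vanish and the signs of the real ones. The case in which all vanish is trivial. Otherwise discard the zero coordinates, and write the complex ones in polar form.

The dynamics becomes multiplication by some $\lambda\in G$. Its coordinates are $\alpha^2$ for real eigenvalues $\alpha$, and $\alpha\overline\alpha$ and $\alpha/\overline\alpha$ for conjugate pairs. These are multiplicatively independent, so Theorem~\ref{thm:aux} applies.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:plane}]
For real algebraic $\beta>1$, the existential theory of $(\R,+,\cdot,<,\beta^\Z)$ is decidable~\cite{dries,mansutti}. It expresses sequential reachability for any diagonalisable matrix with eigenvalues in $\beta^\Z\cup\{0\}$, using one variable for each $\beta^{n_j}$.

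(a) Lemma~\ref{lem:words} yields questions with $d=q\le2$. If the coordinates of $\lambda$ are multiplicatively independent, then (S) holds. Otherwise they lie in a group $\beta^\Z$.

(b) If the matrix is independent, the proof of Theorem~\ref{thm:seq} yields questions with $d=1$ or $d=q=2$, and (S) holds. Otherwise there are two cases. Either some power of the matrix has its eigenvalues in a set $\beta^\Z\cup\{0\}$, and we use residue classes. Or the eigenvalues are non-real and of modulus $1$, which is the case decided in \cite[Theorem~1.4]{multiple}.
\qed
\end{proof}

\subsection{Almost all chains are independent}

\begin{proof}[of Theorem~\ref{thm:generic}]
Put $q=k-1$. Treat the entries of $W$, symmetric or not, as indeterminates, and let $\chi(t)=\det(tI-M)/(t-1)$. We claim that $\chi$ has Galois group $S_q$.

A separable specialisation has a subgroup of the generic group as its Galois group. Specialise to $W=\frac1k\mathbf 1\mathbf 1^\top+B$, with $B$ generic among symmetric matrices with zero row sums. In an orthonormal basis of $\mathbf 1^\perp$, the polynomial $\chi$ becomes the characteristic polynomial of a generic symmetric $q\times q$ matrix over $\R$. This is irreducible, since the generic symmetric determinant is. By induction and a block-diagonal specialisation, its group also contains a copy of $S_{q-1}$ that fixes a root. So the group is $S_q$.

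By the quantitative form of Hilbert's irreducibility theorem \cite[Ch.~3]{serre}, the group remains $S_q$ for a proportion of integer matrices $W$ tending to $1$. We may also discard those $W$ for which $\chi$ has a zero root, or two roots whose ratio is a root of unity. The order of such a ratio is bounded in terms of $q$, so these $W$ lie in a proper algebraic subset.

For the remaining $W$, let $\lambda$ list the roots of $\chi$. The vectors $a\in\Z^q$ with $\lambda^a=1$ span an $S_q$-invariant subspace of $\Q^q$. If it is nonzero, it contains $\mathbf 1$, or else $q\ge2$ and it contains all vectors with sum zero. The first is impossible, because $M$ is positive and so all $|\lambda_i|<1$. The second would make $\lambda_1/\lambda_2$ a root of unity. Hence the chain is independent.
\qed
\end{proof}

\section{Proof of the hardness result}\label{sec:hard}

\begin{proof}[of Theorem~\ref{thm:hard}]
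Take a large prime $p$ that occurs in none of the $\alpha_i$. Put $\lambda_i=\alpha_i/p$ for $i\le4$, and $\lambda_5=1/p$. Let $v_1,\dots,v_5$ be a rational orthogonal basis of $\mathbf 1^\perp\subseteq\R^6$. Define $M$ by $M\mathbf 1=\mathbf 1$ and $Mv_i=\lambda_iv_i$. For large $p$, this matrix is symmetric, positive and stochastic, and the chain is independent.

Write distributions as $\frac16\mathbf 1+\sum_ix_iv_i$, and define
\begin{gather*}
I:\quad 0<x_1=x_3<x_5,\quad 0<x_2=x_4<x_5,\\
T_1:\quad x_1\le x_5\le x_2,\qquad\qquad T_2:\quad x_4\le x_5<x_3 .
\end{gather*}
Let $\mathcal L$ say that both $T_1$ and $T_2$ are visited. On $I$, the numbers $u=\log(x_5/x_1)$ and $u'=\log(x_5/x_2)$ take all pairs of positive values. Put $\ell_i=\log\alpha_i$. The orbit is in $T_1$ at time $n$ and in $T_2$ at time $n'$ exactly when
\[
n\ell_1\le u<n'\ell_3\qquad\text{and}\qquad n'\ell_4\le u'\le n\ell_2 .
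\]
So the instance is positive if and only if $\ell_4/\ell_2\le n/n'<\ell_3/\ell_1$ for some $n,n'\ge1$, that is, if and only if $\ell_1\ell_4<\ell_2\ell_3$. A second instance, with the $\alpha_i$ permuted, tests the opposite strict inequality. Together they decide equality.
\qed
\end{proof}

The independence hypothesis cannot simply be deleted from Theorem~\ref{thm:main}. The matrices in the undecidability proof of \cite[Theorem~1.2]{multiple} have only the eigenvalues $0$ and $1$. Append a constant coordinate, replace the source and target by the cones over them, and embed the matrix in a stochastic one by \cite[Corollary~1]{source}. This shows that model checking from a set is undecidable for ergodic chains with real eigenvalues.

\section{Discussion}\label{sec:disc}

Aghamov et al.~\cite{source} close by asking how the worst-case hardness of distribution transformers fits with the expectation that ordinary chains are manageable. For sets of initial distributions, our results give one answer. The problem is undecidable even for real spectra. Yet, under the weak Schanuel conjecture, almost every reversible chain can be checked against every $\omega$-regular specification over semialgebraic predicates. The specification may be chosen after the chain, and its boundaries may pass through the stationary distribution.

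The proof depends on all visits being made by one orbit. General systems of exponential inequalities behave differently. For example, the points
\[
(3^c5^{-b},\ 5^a2^{-c},\ 2^b3^{-a}),\qquad a,b,c\in\Z,
\]
all lie on the transcendental surface $x^{\log2}y^{\log3}z^{\log5}=1$. Lemma~\ref{lem:lines} is what prevents a relation of this kind from linking distant visits of one orbit.

Three questions remain open. First, a multiplicative relation among the eigenvalues gives a conserved quantity, which can carry a real number from one visit to another. We do not know whether the problem is decidable for all reversible chains. Second, with non-real eigenvalues the characteristic word can change letter infinitely often, so Lemma~\ref{lem:words} fails. For such independent chains we obtain sequential reachability, but not all $\omega$-regular properties. Third, termination comes from compactness, and we have no bound on the running time.

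\end{document}
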